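\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Var}{Var}
\newcommand{\TP}{\mathrm{TP}_2}

\title{The Threshold of Sufficient Randomness\\ for Quantitative Exposures and Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An association supports a causal conclusion when exposure and outcome are assigned too randomly for differences between individuals to account for it. For a $2\times2$ table, Knaeble, Osting, and Tshiaba showed that the threshold of sufficient randomness is $1-|\phi|$. We determine the threshold for all real-valued exposures and outcomes, discrete or continuous, with finite variances and a joint distribution that is totally positive of order two. It is one minus the correlation, minus a correction computed by bivariate isotonic regression. The correction vanishes for $2\times2$ tables, but in general it can lower the threshold from nearly one to zero. The same regression identifies exactly which bounds on the two sensitivity parameters are consistent with no effect. Without total positivity our formula remains an upper bound, and for finite tables a semidefinite program decides consistency exactly.
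\end{abstract}

\maketitle

\section{Introduction}
An exposure and an outcome can be associated although neither affects the other. It is enough that the individuals who tend toward high exposure also tend toward high outcomes. This explanation requires individuals to differ, and so it limits how much can be left to chance. A \emph{coefficient of determinism} is the share of the variance of a variable that is due to differences between individuals, whether measured or not. Knaeble, Osting, and Tshiaba \cite{KOT21} define the \emph{randomness} of a study as one minus the geometric mean of the coefficients for exposure and outcome. The \emph{threshold}, $T$, is the largest randomness of any noncausal explanation of the data. Their main theorem states that $T=1-|\phi|$ when both variables are binary, where $\phi$ is their correlation.

\emph{Our aim is to find the exact threshold when exposure and outcome are quantities, such as doses, counts, or durations.} The Cauchy--Schwarz inequality still gives $T\le 1-|\rho|$, where $\rho$ is the correlation. However, a noncausal explanation has to reproduce the whole joint distribution. A $2\times2$ table is determined by its margins and its correlation, but a larger table imposes many further constraints, and a continuous distribution imposes infinitely many.

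We show that, under a standard condition of monotone association called total positivity of order two, the combined effect of these constraints is measured by an isotonic regression. The result is
\[
T=1-\rho-\inf_{t>0}D(t),
\]
where $D(t)\geq0$ is computed from the observed distribution; see Theorem~\ref{main}. Up to relabeling, every $2\times2$ table satisfies the condition, and for these tables we recover $1-|\phi|$. The main step is to characterize the totally positive tables that are mixtures of independent pairs with equal means; see Lemma~\ref{key}. We also determine when the correlation alone is enough, adjust for measured covariates, and treat finite tables that are not totally positive.

\subsection{Comparison to previous work}
The closest work is \cite{KOT21,KOT23}. Its authors later added finite population corrections and covariates \cite{KOT24a}, and used a discretized linear program to approximate bounds on the average treatment effect \cite{KOT24b}. These papers concern binary exposures and outcomes. The two-point construction of \cite{KOT21} is the basis of the last case in our proof of Lemma~\ref{key}. The $2\times2$ case of Corollary~\ref{linear}(ii) is stated in \cite[Section 5]{KOT21}; see also the description of second moments on a square by Anstreicher and Burer \cite{AB}.

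For quantitative data, sensitivity analysis with coefficients of determination is developed in \cite{Frank,KD,CH}. Those analyses ask whether a regression coefficient can be reduced to zero, which depends only on second moments. The null hypothesis of \cite{KOT21} is conditional independence, and our correction term measures the additional evidence against it. Wyner \cite{Wyner} optimizes over the same conditionally independent representations, with an entropy objective.

Our lower bound combines Chebyshev's association inequality \cite{EPW} with the projection property of isotonic regression \cite{RWD}. The form of Lemma~\ref{key} was suggested by a theorem of Saeedi and Shourideh \cite{SS}, who use majorization to characterize the monotone functions of the form $E[E[Y\mid U]\mid Y]$; see also \cite{KMS}. That theorem matches one regression function, whereas we must match a joint distribution. The reduction to two-point distributions in Proposition~\ref{sdp} is a classical device \cite{Hoeffding}.

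\subsection{Outline}
Section~\ref{methods} sets up the model and the isotonic regression. Section~\ref{results} states the results, Section~\ref{examples} illustrates them, and Section~\ref{discussion} discusses their scope. The proofs are collected in Appendix~\ref{proofs}.

\section{Methods}\label{methods}
We observe the population distribution $P$ of a real exposure $e$ and a real outcome $d$, both with finite, positive variance. Unless stated otherwise they are standardized to mean zero and variance one, so their correlation is $\rho=E[ed]$. We write $(x,y)$ for a possible value of $(e,d)$. A \emph{table} is a nonnegative measure on $\mathbb R^2$ with finite support.

Each individual has a distribution $F$ of exposure and, for each exposure level $x$, a distribution $G_x$ of outcome. The null hypothesis is
\[
H_0:\quad\text{for almost every individual, $G_x=G$ does not depend on $x$.}
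\]
Under $H_0$ an individual's pair $(e,d)$ is drawn from the product distribution $F\otimes G$.

\subsection{Randomness for quantitative variables}
A population is described by a distribution $\mu$ of pairs $(F,G)$, where distributions on $\mathbb R$ carry the weak topology. The individual's propensity and risk are the means $p=\int x\,dF$ and $r=\int y\,dG$. The coefficients of determinism and the randomness are
\[
R_p^2=\frac{\Var(p)}{\Var(e)},\qquad R_r^2=\frac{\Var(r)}{\Var(d)},\qquad \eta=1-R_pR_r .
\]
They lie in $[0,1]$ and are unchanged by standardizing or by reversing the sign of $d$. For binary variables these are the definitions of \cite{KOT21}, except that we allow individual probabilities to equal zero or one.

\subsection{The threshold}
We call $\mu$ \emph{feasible} if $P=\int F\otimes G\,d\mu$. Feasible distributions exist, since $F$ and $G$ may be point masses. The threshold of sufficient randomness is
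\[
T=1-\inf\{R_pR_r:\mu\text{ is feasible}\}.
\]
If the true randomness exceeds $T$, then $H_0$ is false. An analyst may also have separate bounds $a,b\in[0,1]$ on $R_p$ and $R_r$. We call $(a,b)$ \emph{consistent} if some feasible $\mu$ has $R_p\le a$ and $R_r\le b$.

\subsection{Total positivity and isotonic regression}
A finite measure $W$ on $\mathbb R^2$ is \emph{totally positive of order two} ($\TP$) if
\[
W(I\times J)\,W(I'\times J')\ge W(I\times J')\,W(I'\times J)
\]
whenever the interval $I$ lies to the left of $I'$ and $J$ lies to the left of $J'$. For a table, this says that every $2\times2$ subtable has nonnegative association. The following are standard examples \cite{Karlin,Lehmann}:
\begin{itemize}
\item every $2\times2$ table, after reversing $d$ if necessary;
\item a binary outcome whose observed risk is nondecreasing in the dose;
\item an outcome from a natural exponential family whose parameter is nondecreasing in $e$;
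\item $d=g(e)+\varepsilon$, with $g$ nondecreasing and $\varepsilon$ independent noise with a log-concave density.
\end{itemize}

Call a function $k(x,y)$ \emph{isotone} if it is nonincreasing in $x$ and nondecreasing in $y$. Call a Borel set \emph{northwest} if its indicator is isotone. Unions and intersections of two northwest sets are northwest. Let $\mathcal K$ be the closure in $L^2(P)$ of the convex cone of bounded isotone Borel functions. For $t>0$ define
\begin{equation}\label{Kdef}
K_t=\operatorname*{arg\,min}_{k\in\mathcal K}E\big[(te-d-k(e,d))^2\big],
\qquad D(t)=\frac{E[K_t^2]}{2t}.
\end{equation}
Note that $te-d$ runs against the order in both variables, so $K_t$ is nonzero only because of dependence between $e$ and $d$. For a table, \eqref{Kdef} is a weighted isotonic regression on the cells, for which standard algorithms exist \cite{RWD}.

\section{Results}\label{results}
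Our main result expresses the threshold, and the full tradeoff between $R_p$ and $R_r$, in terms of $D$.

\begin{theorem}\label{main}
For every $P$, every feasible $\mu$, and every $t>0$,
\begin{equation}\label{bound}
\tfrac12\left(tR_p^2+R_r^2/t\right)\ \ge\ \rho+D(t),
\end{equation}
and hence $T\le1-\rho-\inf_{t>0}D(t)$. If $P$ is $\TP$, then the following hold.
\begin{enumerate}
\item[(i)] For every $t>0$ some feasible $\mu$ attains equality in \eqref{bound}. It has
\[
R_p^2=\frac{\rho+E[eK_t]}{t},\qquad R_r^2=t\rho-E[dK_t].
\]
\item[(ii)] The threshold of sufficient randomness is
\begin{equation}\label{T}
T=1-\rho-\inf_{t>0}D(t).
\end{equation}
\item[(iii)] A pair $(a,b)$ is consistent if and only if $\frac12(ta^2+b^2/t)\ge\rho+D(t)$ for all $t>0$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{pmain}. It builds the extremal population separately on each level set of $K_t$, by means of the next lemma.

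\begin{lemma}\label{key}
A nonzero $\TP$ table $W$ is a finite positive combination of product distributions $F\otimes G$, each with $\int x\,dF=\int y\,dG$, if and only if
\begin{equation}\label{hall}
\int(x-y)\,dW=0\qquad\text{and}\qquad\int_A(x-y)\,dW\le0\quad\text{for every northwest set }A.
\end{equation}
\end{lemma}

\noindent The proof is in Appendix~\ref{pkey}. We next determine how far the conclusions for $2\times2$ tables extend. By the two \emph{regressions} we mean $E[d\mid e]$ and $E[e\mid d]$.

\begin{corollary}[Sensitivity in terms of correlation]\label{linear}
Let $P$ be $\TP$ with $\rho>0$.
\begin{enumerate}
\item[(i)] \emph{Correlation may determine the threshold.} We have $T=1-\rho$ if and only if there is a $t>0$ such that $E[(te-d)1_A]\le0$ for every northwest set $A$. This holds when one regression is linear, and in particular when one variable is binary.
\item[(ii)] \emph{Correlation may determine consistency.} The consistent pairs are exactly those with $ab\ge\rho$ if and only if both regressions are linear. In that case
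\begin{equation}\label{Dlin}
D(t)=\frac{(\rho-t)_+^2+(t\rho-1)_+^2}{2t}.
\end{equation}
\item[(iii)] \emph{Correlation may miss nearly everything.} There are $\TP$ tables of size $3\times3$ with $T=0$ and $\rho$ arbitrarily small.
\end{enumerate}
\end{corollary}

\noindent The proof is in Appendix~\ref{plinear}. Part (i) contains the formula $T=1-|\phi|$ of \cite{KOT21}, apart from the immediate case $\phi=0$. Part (ii) applies to $2\times2$ tables and to the bivariate normal distribution.

Suppose now that a measured covariate defines finitely many strata $z$, with weights $w_z$ and conditional distributions $P_z$. Write $\bar e_z,\bar d_z$ for the stratum means and $u_z,v_z>0$ for the stratum standard deviations of $e$ and $d$. The adjusted threshold $T_{\rm adj}$ is the supremum of $\eta$ over mixtures $\mu=\sum_z w_z\mu_z$ in which each $\mu_z$ is feasible for $P_z$.

\begin{corollary}[Sensitivity with covariates]\label{cov}
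Suppose each $P_z$ is $\TP$, after reversing $d$ in that stratum if necessary. Compute $\rho_z$ and $D_z$ from the resulting standardized distribution. Then
\[
T_{\rm adj}=1-\inf_{t>0}\sum_z w_z\left[\frac{t\bar e_z^{\,2}+\bar d_z^{\,2}/t}{2}+u_zv_z\Big(\rho_z+D_z(tu_z/v_z)\Big)\right].
\]
\end{corollary}

\noindent The proof is in Appendix~\ref{pcov}. For binary data the hypothesis always holds, and $D_z$ is given by \eqref{Dlin}. Adjustment then requires minimizing one explicit function of one variable, however many strata there are.

Total positivity cannot be dropped from \eqref{T}. Consider the uniform distribution on $(1,1)$, $(2,3)$, and $(3,2)$. After standardizing, $\rho=1/2$ and $K_1=0$, so the right side of \eqref{T} is $1/2$. But the only product distributions on this support are point masses, so $T=0$. For such tables there is an exact criterion of a less explicit kind.

\begin{proposition}\label{sdp}
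Let $P$ be any table, and let $Q$ range over the $2\times2$ subgrids formed from two exposure levels and two outcome levels. A pair $(a,b)$ is consistent if and only if there are tables $W_Q$ supported in $Q$ and numbers $\alpha_Q\le\int x^2\,dW_Q$ and $\beta_Q\le\int y^2\,dW_Q$ such that
\[
\sum_QW_Q=P,\qquad\sum_Q\alpha_Q\le a^2,\qquad\sum_Q\beta_Q\le b^2,
\]
and, for every $Q$,
\begin{equation}\label{psd}
\begin{pmatrix}
\int dW_Q&\int x\,dW_Q&\int y\,dW_Q\\
\int x\,dW_Q&\alpha_Q&\int xy\,dW_Q\\
\int y\,dW_Q&\int xy\,dW_Q&\beta_Q
\end{pmatrix}\quad\text{is positive semidefinite.}
\end{equation}
\end{proposition}

\noindent The proof is in Appendix~\ref{psdp}. For an $m\times n$ table this is a semidefinite program with $\binom m2\binom n2$ blocks of size three. It involves no discretization of the latent distribution.

\section{Example applications}\label{examples}
We use an artificial table that is small enough to be solved by hand. In this section $e$ and $d$ are left in their original units.

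\begin{table}[ht]
\centering
\caption{Percentages of a population by dose and days of illness.}\label{tab}
\begin{tabular}{rccc}
\toprule
&\multicolumn{3}{c}{Dose}\\
\cmidrule{2-4}
Days&0&1&2\\
\midrule
11&0&0&4\\
1&0&45&1\\
0&45&5&0\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Does a curved response lower the threshold?}
Table~\ref{tab} has no discordant pair of occupied cells, so it is $\TP$. The variances are $\Var(e)=0.34$ and $\Var(d)=4.49$, and the covariance is $0.81$. Thus $1-\rho\approx0.344$.

For $10/9\le s\le8$, the isotonic regression of $se-d$ equals $s/10$ on the row $d=0$, equals $s-1$ on the cell $(1,1)$, and equals $2s-9$ on the column $e=2$. To check this, note that the restriction on $s$ makes these values isotone. On each of the three blocks the residual has mean zero and runs against the order, so the projection conditions \eqref{proj} below hold.

On each block the table is a multiple of a product distribution. This gives a feasible population with
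\[
(p,r)=(0.1,0),\ (1,1),\ (2,9)\qquad\text{in proportions}\qquad0.50,\ 0.45,\ 0.05.
\]
It has $\Var(p)=0.295$ and $\Var(r)=3.69$, and its value of $sp-r$ is the regression just found. By \eqref{bound}, every feasible population therefore satisfies
\[
s^2\Var(p)+\Var(r)\ge0.295s^2+3.69\qquad\text{for }s=10/9\text{ and }s=8 .
\]
Together with $\Var(p)\le0.34$ and $\Var(r)\le4.49$, these inequalities define a quadrilateral with vertices $(0.295,3.69)$, $(0.34,3.634\ldots)$, $(0.2825,4.49)$, and $(0.34,4.49)$. The product of the coordinates is quasiconcave, and among the vertices it is smallest at the first. Hence
\[
T=1-\sqrt{\frac{0.295\times3.69}{0.34\times4.49}}\approx0.156 .
\]
This is less than half of $1-\rho$. For example, the bounds $R_p,R_r\le0.9$ give $\eta\ge0.19$ and refute $H_0$, although a comparison with $1-\rho$ would be inconclusive.

\subsection{Is the geometric mean still a sufficient summary?}
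The population above has $R_p\approx0.931$ and $R_r\approx0.907$, so $(a,b)=(0.94,0.91)$ is consistent. On the other hand, every feasible population has $\Var(r)\ge3.634$, so $R_r>0.899$. Thus $(1,0.89)$ is not consistent, although its product is larger. Beyond $2\times2$ tables, separate bounds should therefore be checked with Theorem~\ref{main}(iii).

\section{Discussion}\label{discussion}
The bound $R_pR_r\ge\rho>0$ is attained only if individual risk is an exactly linear function of propensity. Every $2\times2$ table admits such an explanation, but a general distribution need not. Theorem~\ref{main} shows that, under total positivity, $E[K_t^2]$ is the least possible mean squared departure from the line $r=tp$.

The same threshold also gives evidence about the direction of an effect. Weaken $H_0$ to the hypothesis that $G_x$ is stochastically nonincreasing in $x$ for every individual, and let $r$ be the individual's expected outcome, as in \cite{KOT24b}. Fix an individual and a bounded isotone $k$. Given $e$, both $te-d$ and $-k$ are nonincreasing in $d$, and their conditional means are nondecreasing in $e$. Two applications of Chebyshev's inequality show that their covariance is nonnegative, so \eqref{cheb} below still holds. The individual covariance of $e$ and $d$ is nonpositive, so $E[pr]\ge\rho$ and \eqref{expand} holds with ``$\ge$''. Hence \eqref{bound} remains valid. For $\TP$ data, randomness above $T$ thus also rules out an exposure that is harmless or protective for everyone.

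\subsection{Future directions}
Our results treat $P$ as known. Confidence bounds for $T$ would require a sampling theory for $\inf_tD(t)$. Since \eqref{bound} holds for every $P$, such bounds would not need to assume total positivity. We have not found a formula like \eqref{T} for associations that are not totally positive, and we have not bounded the size of the effect. Both questions remain for further work.

\appendix
\section{Mathematical proofs}\label{proofs}

\subsection{Proof of Theorem~\ref{main}}\label{pmain}
We use Lemma~\ref{key}, whose proof in Appendix~\ref{pkey} does not depend on the theorem. Write $\|\cdot\|$ for the $L^2$ norm. As a projection onto a closed convex cone, $K_t\in\mathcal K$ is characterized by
\begin{equation}\label{proj}
E[(te-d-K_t)k]\le0\quad(k\in\mathcal K),\qquad E[(te-d-K_t)K_t]=0.
\end{equation}

\medskip\noindent\emph{Step 1: the lower bound.}
Let $\mu$ be feasible and let $k$ be bounded and isotone. Given $(F,G)$, the variables $e$ and $d$ are independent. Conditioning also on $d$ gives
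\[
E[(e-p)k(e,d)]=E\big[(e-p)\big(k(e,d)-k(p,d)\big)\big]\le0 .
\]
In the same way $E[(d-r)k(e,d)]\ge0$. Therefore
\begin{equation}\label{cheb}
E[(te-d)k]\le E[(tp-r)k],
\end{equation}
and by continuity this holds for all $k\in\mathcal K$. Taking $k=K_t$ and using \eqref{proj} gives $\|K_t\|^2\le E[(tp-r)K_t]$. Equivalently,
\begin{equation}\label{pyth}
\|tp-r\|^2\ge\|K_t\|^2+\|tp-r-K_t\|^2 .
\end{equation}
Feasibility gives $E[p]=E[r]=0$ and $E[pr]=\rho$, so
\begin{equation}\label{expand}
\tfrac12\left(tR_p^2+R_r^2/t\right)=\rho+\frac{\|tp-r\|^2}{2t}.
\end{equation}
This proves \eqref{bound}. The bound on $T$ follows from
\begin{equation}\label{amgm}
R_pR_r=\inf_{t>0}\tfrac12\left(tR_p^2+R_r^2/t\right).
\end{equation}

\medskip\noindent\emph{Step 2: attainment for tables.}
Let $P$ be a $\TP$ table. This step does not require standardization. The functions on the support of $P$ that respect the order form a closed cone. Each extends to an isotone function on $\mathbb R^2$ with the same set of values: at $(x,y)$ take its maximum over support points $(x',y')$ with $x'\ge x$ and $y'\le y$, or its overall minimum if there are none. We may thus take $K_t$ isotone on $\mathbb R^2$, with values $c_0<\dots<c_N$, each of positive probability.

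Let $\varepsilon=tx-y-K_t$ and $A_j=\{K_t\ge c_j\}$, with $A_{N+1}=\emptyset$. The cone contains both constants $\pm1$, so $\int\varepsilon\,dP=0$. Each $A_j$ is northwest, so $\int_{A_j}\varepsilon\,dP\le0$. Moreover,
\[
0=\int\varepsilon K_t\,dP=\sum_{j=1}^N(c_j-c_{j-1})\int_{A_j}\varepsilon\,dP .
\]
Hence $\int_{A_j}\varepsilon\,dP=0$ for every $j$. On the level set $L_j=A_j\setminus A_{j+1}$ we get $\int_{L_j}\varepsilon\,dP=0$ and, for any northwest $A$,
\[
\int_{A\cap L_j}\varepsilon\,dP=\int_{(A\cap A_j)\cup A_{j+1}}\varepsilon\,dP\le0 .
\]

Restricting a table to a northwest set, or to the complement of one, preserves $\TP$. Indeed, if $x<x'$ and $y<y'$ and such a set contains both $(x,y')$ and $(x',y)$, then it also contains $(x,y)$ and $(x',y')$. So the restriction of $P$ to $L_j$ is $\TP$.

On $L_j$ we have $\varepsilon=(tx-c_j)-y$. Lemma~\ref{key}, applied in the coordinates $(tx-c_j,y)$, writes this restriction as a positive combination of products with $tp-r=c_j$. Summing over $j$ gives a feasible $\mu$ with $\|tp-r\|^2=\sum_jc_j^2P(L_j)=\|K_t\|^2$.

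\medskip\noindent\emph{Step 3: compactness.}
Suppose $(e_n,d_n)\to(e,d)$ in $L^2$ and $\mu_n$ is feasible for the distribution of $(e_n,d_n)$. We claim that a subsequence of $\mu_n$ converges weakly to some $\mu$ feasible for $P$, and that the second moments of $(p,r)$ converge along it.

Given $\delta>0$, choose compact sets $C_j$ with $\Pr(e_n\notin C_j)\le\delta4^{-j}$ for all $n$ and $j\ge1$. By Markov's inequality, with $\mu_n$-probability at least $1-\delta$ we have $F(\mathbb R\setminus C_j)\le2^{-j}$ for all $j$. The set of such $F$ is compact by Prokhorov's theorem. The same argument applies to $G$, so $(\mu_n)$ is tight and has a subsequential limit $\mu$. For bounded continuous $f$ and $g$, the map $(F,G)\mapsto\int f\,dF\int g\,dG$ is bounded and continuous. Its $\mu$-integral is therefore $\lim E[f(e_n)g(d_n)]=E[f(e)g(d)]$, and so $\mu$ is feasible.

Let $h_L$ denote truncation to $[-L,L]$, and put $p_L=\int h_L\,dF$ and $r_L=\int h_L\,dG$. These are bounded continuous functions of $(F,G)$, so their second moments converge. By Jensen's inequality,
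\[
\|p-p_L\|_{L^2(\mu_n)}\le\|e_n-h_L(e_n)\|\longrightarrow\|e-h_L(e)\|\qquad(n\to\infty).
\]
The limit also bounds $\|p-p_L\|_{L^2(\mu)}$, and it tends to zero as $L\to\infty$. The same holds for $r$, which proves the claim.

\medskip\noindent\emph{Step 4: attainment in general.}
Let $P$ be $\TP$. Put $g_n(x)=h_n(\lfloor nx\rfloor/n)$, $e_n=g_n(e)$, and $d_n=g_n(d)$. Then $(e_n,d_n)\to(e,d)$ in $L^2$. The distribution of $(e_n,d_n)$ is a $\TP$ table, because the level sets of $g_n$ are ordered intervals.

Let $k_n$ be the isotonic regression of $te_n-d_n$ for this table, regarded as a function of $(e,d)$. Since $g_n$ is nondecreasing, $k_n\in\mathcal K$. With $\delta_n=\|t(e_n-e)-(d_n-d)\|\to0$, the conditions \eqref{proj} for the table and for $P$ give
\[
\|k_n\|^2=E[(te_n-d_n)k_n]\le E[(te-d)k_n]+\delta_n\|k_n\|\le(\|K_t\|+\delta_n)\|k_n\| .
\]
By Step 2, the table has a feasible $\mu_n$ with $\|tp-r\|=\|k_n\|\le\|K_t\|+\delta_n$. By Step 3, $P$ has a feasible $\mu$ with $\|tp-r\|\le\|K_t\|$.

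Now \eqref{pyth} forces $tp-r=K_t$ almost surely, and \eqref{expand} gives equality in \eqref{bound}. Multiplying $tp-r=K_t$ by $e$ and by $d$ and taking expectations gives $tR_p^2-\rho=E[eK_t]$ and $t\rho-R_r^2=E[dK_t]$. This proves (i).

\medskip\noindent\emph{Step 5: the threshold and the consistent pairs.}
Part (ii) follows from (i) and \eqref{amgm} by exchanging the infima over $\mu$ and $t$.

Necessity in (iii) follows from \eqref{bound}. For sufficiency, let $V$ be the set of pairs $(R_p^2,R_r^2)=(E[p^2],E[r^2])$ arising from feasible $\mu$. It is convex, because feasible distributions can be mixed. It is compact by Step 3 with $(e_n,d_n)=(e,d)$. If $(a,b)$ is not consistent, then $(a^2,b^2)$ lies outside the closed convex set $V+[0,\infty)^2$. Strict separation gives $\lambda_1,\lambda_2\ge0$ with
\[
\lambda_1a^2+\lambda_2b^2<\min_{v\in V}(\lambda_1v_1+\lambda_2v_2).
\]
As $V$ is bounded, we may perturb $\lambda_1$ and $\lambda_2$ so that both are positive. With $t=\sqrt{\lambda_1/\lambda_2}$, part (i) then gives $\frac12(ta^2+b^2/t)<\rho+D(t)$.\hfill$\blacksquare$

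\subsection{Proof of Lemma~\ref{key}}\label{pkey}
If $F$ and $G$ have equal means, the computation leading to \eqref{cheb}, with $t=1$ and $k=1_A$, shows that $F\otimes G$ satisfies \eqref{hall}. This proves necessity.

For sufficiency we use induction on the size of the support $S$ of $W$. Call a table \emph{decomposable} if it has the required form. Positive combinations of decomposable tables are decomposable. Call a northwest set $A$ \emph{proper} if $A\cap S$ is neither empty nor all of $S$. A support of size one falls under Case 3, which does not use the induction hypothesis.

\medskip\noindent\emph{Case 1: some proper $A$ has $\int_A(x-y)\,dW=0$.}
The restrictions of $W$ to $A$ and to its complement have smaller supports. They are $\TP$, as observed in Step 2 above, and $x-y$ has integral zero under each. For any northwest $B$,
\[
\int_{B\cap A}(x-y)\,dW\le0,\qquad\int_{B\setminus A}(x-y)\,dW=\int_{B\cup A}(x-y)\,dW\le0 .
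\]
So both restrictions satisfy \eqref{hall}. They are decomposable by induction, and hence so is $W$.

\medskip\noindent\emph{Case 2: Case 1 fails, and one coordinate takes at least three values on $S$.}
Suppose this coordinate is $x$; the argument for $y$ is the same. There is a nonzero function $f$ on these values with
\[
\int f(x)\,dW=0,\qquad\int f(x)(x-y)\,dW=0,
\]
since these are two linear equations in at least three unknowns. By the first equation, $f$ takes both signs.

Put $W_\lambda=(1+\lambda f(x))W$, and consider the constraints
\[
1+\lambda f(x)\ge0\quad\text{for each value }x,\qquad\int_A(x-y)\,dW_\lambda\le0\quad\text{for each proper }A.
\]
These are finitely many linear inequalities in $\lambda$, and all are strict at $\lambda=0$. Because $f$ takes both signs, they define a bounded interval $[\lambda_-,\lambda_+]$ with $\lambda_-<0<\lambda_+$. On this interval $W_\lambda$ has the same mass as $W$ and satisfies \eqref{hall}. It is also $\TP$, since each $2\times2$ minor is multiplied by a nonnegative number.

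At each endpoint some constraint is an equality. Either the support has become smaller, and the induction hypothesis applies, or the support is still $S$ and Case 1 applies. So $W_{\lambda_-}$ and $W_{\lambda_+}$ are decomposable. The table $W$ is a convex combination of them.

\medskip\noindent\emph{Case 3: each coordinate takes at most two values on $S$.}
Normalize $W$ to be the distribution of a pair $(X,Y)$. The two variables have a common mean $m$, and their covariance $\sigma$ is nonnegative by $\TP$. If $\sigma=0$, then $W$ is itself a product. Otherwise the values satisfy $x_1<m<x_2$ and $y_1<m<y_2$.

Applying \eqref{hall} to $\{x\le x_1\}$ and $\{y\ge y_2\}$ gives $E[(X-Y)(x_2-X)]\le0$ and $E[(X-Y)(Y-y_1)]\le0$. That is,
\[
\sigma\le\Var(X)=(m-x_1)(x_2-m),\qquad\sigma\le\Var(Y)=(m-y_1)(y_2-m).
\]
Also $E[(X-x_1)(y_2-Y)]\ge0$ and $E[(Y-y_1)(x_2-X)]\ge0$, which give
\[
\sigma\le(m-x_1)(y_2-m),\qquad\sigma\le(m-y_1)(x_2-m).
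\]
Set $\gamma=m-\max\{x_1,y_1\}>0$. The four inequalities show that $m+\sigma/\gamma\le\min\{x_2,y_2\}$.

Let $Z$ take the two values $m-\gamma$ and $m+\sigma/\gamma$ and have mean $m$. Then $\Var(Z)=\sigma$, and $Z$ lies in $[x_1,x_2]\cap[y_1,y_2]$. Let $F_Z$ and $G_Z$ be the distributions on $\{x_1,x_2\}$ and $\{y_1,y_2\}$ with mean $Z$. Under the mixture $E[F_Z\otimes G_Z]$, the functions $1,x,y,xy$ have expectations $1,m,m,m^2+\sigma$, as they do under $W$. These four moments determine a $2\times2$ table. Hence $W=E[F_Z\otimes G_Z]$ is decomposable.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{linear}}\label{plinear}
(i) The set $V$ of Step 5 is compact, so some feasible $\mu$ minimizes $R_pR_r$. The minimum is at least $\rho>0$. By \eqref{bound}, the value $t=R_r/R_p$ for this $\mu$ attains the infimum in \eqref{T}. So $T=1-\rho$ if and only if $K_t=0$ for some $t$.

By \eqref{proj}, $K_t=0$ means that $E[(te-d)k]\le0$ for all bounded isotone $k$. Such a $k$ is a constant plus an integral of indicators of northwest sets, and $E[te-d]=0$. It therefore suffices to test those indicators.

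If $E[d\mid e]$ is linear, it equals $\rho e$, and conditioning on $e$ gives $E[(\rho e-d)k]\le0$. Thus $K_\rho=0$. Likewise, if $E[e\mid d]=\rho d$, then $E[(e-\rho d)k]\le0$ and $K_{1/\rho}=0$.

\medskip\noindent(ii) Suppose both regressions are linear. For $\rho\le t\le1/\rho$, the function $te-d$ is a convex combination of $\rho e-d$ and $e/\rho-d$, so $K_t=0$. For $t\le\rho$, the isotone function $(t-\rho)e$ leaves the residual $\rho e-d$ and satisfies \eqref{proj}, so it equals $K_t$. For $t\ge1/\rho$, the same reasoning gives $K_t=(t\rho-1)d$. This proves \eqref{Dlin}.

Consistency implies $ab\ge\rho$ by Cauchy--Schwarz. Conversely, if $ab\ge\rho$, then $t=\rho/a^2$ lies in $[\rho,1/\rho]$. Theorem~\ref{main}(i) gives a feasible $\mu$ with $R_p=a$ and $R_r=\rho/a\le b$.

Now suppose that every pair with $ab\ge\rho$ is consistent. Then some feasible $\mu$ has $R_r\le\rho$. Since $E[d\mid e]=E[r\mid e]$,
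\[
\|E[d\mid e]-\rho e\|^2=\|E[d\mid e]\|^2-\rho^2\le R_r^2-\rho^2\le0 .
\]
So this regression is linear. The pair $(\rho,1)$ gives the same conclusion for the other regression.

\medskip\noindent(iii) For $0<\delta<1/2$, put masses $\delta$, $1-2\delta$, $\delta$ at $(-1,-\delta)$, $(0,0)$, $(\delta,1)$. The table is diagonal, hence $\TP$. Its covariance is $2\delta^2+\delta^2(1-\delta)^2\le3\delta^2$, and both variances are at least $\delta-\delta^2$. So $0<\rho\le3\delta/(1-\delta)$. Every product distribution on this support is a point mass. Hence $R_p=R_r=1$ for every feasible $\mu$, and $T=0$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cov}}\label{pcov}
Let $R_{p,z}$ and $R_{r,z}$ be the coefficients of $\mu_z$ within stratum $z$, and put $t_z=tu_z/v_z$. The law of total variance gives
\[
tR_p^2+R_r^2/t=\sum_zw_z\left[t\bar e_z^{\,2}+\bar d_z^{\,2}/t+u_zv_z\left(t_zR_{p,z}^2+R_{r,z}^2/t_z\right)\right].
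\]
For fixed $t$ the $\mu_z$ can be chosen separately. By Theorem~\ref{main}(i), the minimum of the last parenthesis is $2(\rho_z+D_z(t_z))$. Dividing by two and applying \eqref{amgm} gives the formula.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{sdp}}\label{psdp}
Suppose $(a,b)$ is consistent. The vector $(F\otimes G,p^2,r^2)$ ranges over a compact subset of a finite-dimensional space, so by Carath\'eodory's theorem we may take $\mu$ finitely supported. The distributions on a finite set with a given mean form a polytope whose vertices have at most two support points. Write each $F$ and each $G$ as a mixture of such vertices and expand the products. This changes neither $P$ nor the distribution of $(p,r)$.

Assign each resulting product to one subgrid $Q$ that contains its support. Let $W_Q$, $\alpha_Q$, and $\beta_Q$ be the weighted sums of $F\otimes G$, $p^2$, and $r^2$ over the products assigned to $Q$. The matrix in \eqref{psd} is then a Gram matrix of $(1,p,r)$. Jensen's inequality gives the upper bounds on $\alpha_Q$ and $\beta_Q$, and their sums are $R_p^2\le a^2$ and $R_r^2\le b^2$.

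Conversely, suppose the conditions hold. By \eqref{psd}, all $\alpha_Q$ and $\beta_Q$ are nonnegative, so we may ignore subgrids with $W_Q=0$. Let $W_Q$ have mass $w>0$, and let $W_Q/w$ have means $\bar x,\bar y$, variances $u^2,v^2$, and covariance $\sigma$. Put $\alpha=\alpha_Q/w-\bar x^2$ and $\beta=\beta_Q/w-\bar y^2$. The Schur complement in \eqref{psd} and the assumed upper bounds give
\[
0\le\alpha\le u^2,\qquad0\le\beta\le v^2,\qquad\alpha\beta\ge\sigma^2 .
\]
If $\sigma=0$, then $W_Q/w$ is a single product. Otherwise apply Corollary~\ref{linear}(ii) to its standardized version, reversing the outcome if $\sigma<0$, with bounds $(\sqrt\alpha/u,\sqrt\beta/v)$. In both cases $W_Q/w$ is a mixture of products with $\Var(p)\le\alpha$ and $\Var(r)\le\beta$. With weight $w$, this mixture contributes at most $\alpha_Q$ to $E[p^2]$ and at most $\beta_Q$ to $E[r^2]$. Summing over $Q$ gives a feasible $\mu$ with $R_p\le a$ and $R_r\le b$.\hfill$\blacksquare$

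\end{document}
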